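# The Capacity of SeqLoRA: A Fourth-Power Law for Continual Orthogonal Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

SeqLoRA learns a stream of concepts by training one rank-$r$ adapter per concept, with a learned basis orthogonal to all earlier bases. In an $n\times m$ layer, a dimension count leaves room for $m/r$ concepts. We ask how many the method can learn before it becomes unstable. We answer for a linear layer, exact training on the accumulated model, and randomly oriented concepts. If the activation covariances have a regular spectrum with large condition number $\chi$, the capacity is $\Theta(\min(m,n)/(r\chi^4))$. Below this scale, every adapter recovers its own concept. Above it, new adapters spend rank on cancelling old ones, and forgetting grows exponentially. For layers with $m\gg n$ we find the exact growth rate, with any fixed ridge penalty. Without a penalty, the worst rate over all streams is the Kantorovich constant $(\chi+1)^2/(4\chi)$. The exponential growth disappears if orthogonality is dropped, if the bases are frozen, or if earlier adapters are switched off during training.

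## 1 Introduction

Low-rank adaptation (LoRA) stores a new concept as a weight update $AB^\top$ (Hu et al., 2022). When many such updates share a layer, a common way to separate them is to make their bases $B$ orthogonal. Orthogonal Adaptation (Po et al., 2024) and InfLoRA (Liang and Li, 2024) fix each basis before training, while O-LoRA (Wang et al., 2023) penalizes overlap. SeqLoRA (Parsa et al., 2026) trains both factors under an exact orthogonality constraint.

Parsa et al. bound forgetting through two quantities in each layer: the activation energy that a concept's basis misses, and the norm $\kappa$ of the sum of all later adapters. They show that a basis adapted to the covariance minimizes the first. They leave $\kappa$ uncontrolled, and they discuss capacity through the count $\lfloor m/r\rfloor$. However, $\kappa$ is produced by the training procedure itself, so the guarantee is useful only while that procedure is stable. We determine how long this is.

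Existing analyses do not cover this question. Heidari et al. (2026) give a two-adapter example in which orthogonal factors interfere. Cosentino (2026) proves a forgetting lower bound for one small, worst-case update, and Marchetta et al. (2026) describe LoRA dynamics over two tasks. For long, jointly realizable streams of unconstrained linear regression, Evron et al. (2022) show that the error evolves by orthogonal projections and so stays bounded. Random rotations have been used to model unrelated tasks by Goldfarb and Hand (2023). To our knowledge, no earlier work gives a stability threshold or a growth rate for learned orthogonal bases.

**Contributions.**

- **Capacity.** We locate the onset of exponential forgetting up to constant factors, simultaneously in both widths, the rank and the condition number (Theorem 1).
- **Growth rate.** We find the exact exponential rate for random streams in wide layers and the exact worst-case rate (Theorem 2).
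- **Cause and remedy.** We show that the instability needs three ingredients at once, and that one can be removed while keeping learned, exactly orthogonal bases (Proposition 1).

## 2 Problem Formulation

### 2.1 Sequential Orthogonal Adaptation

We use the linear population model of Parsa et al. and measure all weights relative to the pretrained layer. Concept $j$ has an input covariance $\Sigma_j\succ0$ and a teacher $\Delta_j\in\mathbb R^{n\times m}$. Up to an additive constant, its loss is
$$\mathcal L_j(W)=\|(W-\Delta_j)\Sigma_j^{1/2}\|_F^2 .$$
Let $r\le n$. Starting from $W_0=0$, and for $j\le m/r$, the learner sets $W_j=W_{j-1}+A_jB_j^\top$, where
$$(A_j,B_j)\in\operatorname*{argmin}_{\substack{B^\top B=I_r\\ B_i^\top B=0\ (i<j)}}\ \mathcal L_j(W_{j-1}+AB^\top)+\lambda\|AB^\top\|_F^2 . \tag{1}$$
Ties are broken by any measurable rule. The ridge parameter is $\lambda=0$ unless stated otherwise.

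Thus (1) solves the SeqLoRA problem exactly on the accumulated model, which is the model used in the forgetting analysis of Parsa et al. Training each adapter on the pretrained layer alone is treated in Proposition 1. The forgetting after $T$ concepts is
$$\mathcal F_T=\max_{j\le T}\big[\mathcal L_j(W_T)-\mathcal L_j(W_j)\big].$$

**Example 1 (Warm-up: cancellation adds interference).** Let $n=r=1$, $W_{j-1}=w^\top\neq0$ and $\Delta_j=0$. Let $\Sigma_j$ be the identity, except for a correlation $\rho$ between $w/\|w\|$ and an unused unit direction $e$. The learner would like to remove $w$, but the constraint forbids this. For a feasible update $x$, the loss is $\|w\|^2+\|x\|^2+2\rho\|w\|\langle x,e\rangle$. The learner therefore adds $x=-\rho\|w\|e$, and $\|W_j\|^2=(1+\rho^2)\|W_{j-1}\|^2$.

The covariance in this example is adversarial. We show that independent random concepts have the same effect.

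### 2.2 Randomly Oriented Concepts

Write $\tau(M)=\operatorname{Tr}(M)/m$.

**Assumption 1 (Random stream).** We have $\Sigma_j=O_j\Lambda O_j^\top$ and $\Delta_j=U_jV_j^\top$, where $\Lambda\succ0$ is fixed and $\tau(\Lambda)=1$. The rotations $O_j\in SO(m)$ and the orthonormal frames $U_j\in\mathbb R^{n\times r}$, $V_j\in\mathbb R^{m\times r}$ are independent and uniform.

Each concept can thus be fitted exactly by one adapter. Two statistics of the spectrum govern the stream:
$$\delta=\frac1{\tau(\Lambda^{-1})}\le1,\qquad \gamma=\gamma(\Lambda)=\frac{\tau(\Lambda^{-2})}{\tau(\Lambda^{-1})^2}\ge1 .$$
Both inequalities are strict unless $\Lambda=I$.

**Assumption 2 (Regular spectrum).** For a constant $K\ge1$, we have $(\delta/K)I\preceq\Lambda\preceq KI$.

The condition number then lies between $1/\delta$ and $K^2/\delta$. For example, two equally frequent eigenvalues with ratio $\chi$ give $K=2$, $\delta=4\chi/(\chi+1)^2$ and $\gamma=2-\delta$.

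## 3 Theoretical Results

### 3.1 Capacity

Throughout, $\|\cdot\|$ is the operator norm and $d=\min(m,n)$.

**Theorem 1 (Fourth-power law).** *For every $K$ there are $\delta_0,c,C>0$ with the following property. Suppose Assumptions 1 and 2 hold, $\delta\le\delta_0$, and*
$$T_\star=\delta^4d/r\ge1 .$$
*Then both statements below hold with probability at least $1-Ce^{-c\delta^4d}$.*

1. ***Stable phase.*** *For all $1\le T\le cT_\star$,*
$$\|A_TB_T^\top-\Delta_T\|\le C\delta,\qquad \|W_T\|^2\le1+\delta/2,\qquad \mathcal F_T\le CrT .$$
2. ***Collapse.*** *For all $CT_\star\le T\le cd/r$,*
$$\mathcal F_T\ \ge\ c\,\delta\,\big(\gamma-C\sqrt{Tr/d}\big)^{T-CT_\star},$$
*and the base of this power is at least $1+c$.*

*Proof.* See Appendix B. ∎

In a square layer, collapse therefore begins when a fraction of order $\chi^{-4}$ of the dimensions is in use.

The exponent has a short informal explanation. One unit of rank lowers the loss by about $1$ if it fits the new teacher, and by about $(1-\delta)\|W\|^2$ if it cancels old adapters. At first the teacher wins by a margin $\delta$. Random overlaps of size $\sqrt{Tr/d}$ tilt each adapter toward the old ones, and the small margin amplifies this tilt to $\sqrt{Tr/d}/\delta$. The tilts raise $\|W\|^2$ by the same order. The margin is exhausted when $\sqrt{Tr/d}/\delta\approx\delta$.

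### 3.2 Growth Rate

When $m\gg n$, any fixed anisotropy causes collapse, and no fixed ridge penalty prevents it. Put
$$\gamma_\lambda=\gamma(\Lambda+\lambda I),\qquad \bar\gamma=\frac{(\chi+1)^2}{4\chi}.$$

**Theorem 2 (Exact growth rate).** *Suppose all covariances have condition number at most $\chi$.*

1. ***Random streams.*** *For $\lambda\ge0$ and $\eta>0$ there is $C=C(\chi,\lambda,\eta)$ with the following property. Under Assumption 1, if $\gamma_\lambda\ge1+2\eta$, then with probability at least $1-Ce^{-m/C}$,*
$$(\gamma_\lambda-\eta)^{T-Cn/r}\le\mathcal F_T\le Cr(\gamma_\lambda+\eta)^T\qquad\text{for all }\ \frac{Cn}r\le T\le\frac m{Cr}.$$
2. ***All streams.*** *If $\lambda=0$ and $\|\Delta_j\|_F^2\le r$ for all $j$, then $\|W_T\|_F^2\le rT^2\bar\gamma^{\,T}$. As a bound uniform in the dimensions, the base $\bar\gamma$ cannot be lowered.*

*Proof.* See Appendix C. ∎

### 3.3 Sources of the Instability

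Rule (1) imposes orthogonality, trains on top of the earlier adapters, and selects the basis by the loss. Exponential growth needs all three.

**Proposition 1.** *Under Assumption 1, let $\Lambda$ have condition number at most $\chi$, and let $T\le m/r$.*

1. *Without the constraints $B_i^\top B=0$, we have $\|W_T\|_F^2\le rT$.*
2. *If the objective in (1) is replaced by $\mathcal L_j(AB^\top)$, then $\|W_T\|_F^2\le\bar\gamma rT$. If also Assumption 2 holds and $\sqrt{Tr/m}\le\varepsilon\le c$, then $\max_{j\le T}\|A_jB_j^\top-\Delta_j\|\le C\varepsilon$ with probability at least $1-CTe^{-\varepsilon^2m}$. Here $c,C$ depend only on $K$.*
3. *Suppose only $A_j$ is trained. With frozen random orthogonal bases, $\mathbb E\|W_T\|_F^2\le\bar\gamma e^{\bar\gamma-1}r$. If $B_j$ is a leading eigenbasis computed from the compression of $\Sigma_j$ to the unused subspace, then $\mathbb E\|W_T\|_F^2\le\bar\gamma(eT)^{\bar\gamma-1}r$.*

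*Proof.* See Appendix D. ∎

In each case $\mathcal F_T\le\chi(\|W_T\|_F+\sqrt r)^2$. The second rule in part 3 is the covariance-optimal basis of Parsa et al., who remark that it need not equal the loss-optimal basis. Our results separate the two: one forgets polynomially and the other exponentially. Part 2 keeps learned orthogonal bases and recovers a constant fraction of $m/r$ teachers, however small $\delta$ is.

## 4 Limitations and Discussion

*Scope.* The results concern exact minimization in one linear layer, and we report no experiments. They do not contradict the small forgetting that Parsa et al. measure in nonlinear networks with finite training. For scale, the input spectrum in their synthetic study has $\gamma\approx1.14$, and that stream has eight concepts.

*Assumptions.* Theorem 1 needs $d\ge r/\delta^4$ and a regular spectrum. It does not cover concepts with a shared eigenbasis. It also uses teachers of equal strength: by Lemma 7, one earlier adapter of squared norm $1+2\delta$ is already enough to start the collapse.

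*Constants.* We determine the order of the capacity but not its leading constant.

## 5 Conclusion

In the model studied here, a learned orthogonal adapter must choose between fitting its concept and cancelling its predecessors. This competition limits the stable capacity to $\Theta(\min(m,n)/(r\chi^4))$ concepts, after which forgetting is exponential. Switching off earlier adapters during training removes the competition.

## References

- R. Cosentino. PLATE: Plasticity-tunable efficient adapters for geometry-aware continual learning. arXiv:2602.03846, 2026.
- C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- D. Goldfarb and P. Hand. Analysis of catastrophic forgetting for random orthogonal transformation tasks in the overparameterized regime. *AISTATS*, 2023.
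- A. Heidari, T. Veasey, and M. Tepper. The geometry is the memory: Task-density routing for continual LoRA. arXiv:2611.33487, 2026.
- E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.*, 5, 1975.
- Y.-S. Liang and W.-J. Li. InfLoRA: Interference-free low-rank adaptation for continual learning. *CVPR*, 2024.
- T. Marchetta, F. Alessandroni, A. Breccia, A. Ingrosso, and F. Gerace. A dynamical theory of LoRA in continual learning. arXiv:2609.39367, 2026.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- J. Parsa, E. Simsar, A. Joudaki, T. Hofmann, and A. M. H. Teixeira. SeqLoRA: Bilevel orthogonal adaptation for continual multi-concept generation. arXiv:2605.22743, 2026.
- R. Po, G. Yang, K. Aberman, and G. Wetzstein. Orthogonal adaptation for modular customization of diffusion models. *CVPR*, 2024.
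- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Wang et al. Orthogonal subspace learning for language model continual learning. *Findings of EMNLP*, 2023.

## Appendix A: Mathematical Preliminaries

### A.1 Notations

Let $H_j=W_jW_j^\top$ and $h_j=\|H_j\|$. When studying step $j$, we write $W,H,h$ for the state at time $j-1$, and $\Sigma,\Delta,U,V$ for the new concept. We use three orthogonal projectors:

- $Q$ projects onto the span of the earlier bases, so $W=WQ$;
- $F=I-Q$ projects onto the unused subspace;
- $\Pi$ projects onto the range of $H$, and has rank at most $(j-1)r$.

The symbol $O(x)$ denotes a matrix of operator norm at most $Cx$. In Appendices A and B, the constants $c,C>0$ depend only on $K$ and may change between lines.

### A.2 Standard Results

**(F1) Concentration** (Meckes, 2019, Chapter 5). Let $f$ be a function of independent uniform rotations in dimensions at least $d'$, and let $f$ be $\ell$-Lipschitz for the joint Frobenius norm. Then $\mathbb Ee^{\alpha(f-\mathbb Ef)}\le e^{C\alpha^2\ell^2/d'}$ for all real $\alpha$, with $C$ absolute. This also covers uniform non-square frames, which are the first columns of uniform rotations.

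**(F2) Nets** (Vershynin, 2018, Chapter 4). The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets. For a symmetric matrix, the quadratic form suffices.

**(F3) Perturbation** (Davis and Kahan, 1970). Let $P,P'$ project onto leading $r$-dimensional eigenspaces of symmetric matrices $G,G'$. If the $r$th eigenvalue of $G$ exceeds the $(r+1)$st of $G'$ by at least $g>0$, then $\|P-P'\|\le\|G-G'\|/g$.

**(F4) Odd extension.** An odd, real, $\ell$-Lipschitz function $f$ on a symmetric set $\Omega$ has an odd $\ell$-Lipschitz extension to the whole space. Take the odd part of McShane's extension $x\mapsto\inf_{y\in\Omega}(f(y)+\ell\|x-y\|_F)$.

### A.3 One Step of the Update

The first lemma is the classical solution of reduced-rank regression (Izenman, 1975), restricted to the unused subspace. With $^+$ denoting the pseudoinverse, define
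$$R=(Q\Sigma^{-1}Q)^+,\qquad \Theta=I-R\Sigma^{-1},\qquad N=\Sigma-R,$$
$$E=\Delta-W,\qquad D=E\Theta,\qquad G=ENE^\top .$$

**Lemma 3 (Closed form).** *We have $0\preceq N\preceq\Sigma$ and $G=D\Sigma D^\top$. For $\lambda=0$, every optimal update equals $PD$, where $P$ projects onto the span of $r$ leading eigenvectors of $G$. This holds for any $W$. If $W=WQ$, then*
$$H_j=H+PDD^\top P. \tag{2}$$

*Proof.* Since $R\Sigma^{-1}R=R$, we have $\Theta\Sigma\Theta^\top=N$. Together with $R\succeq0$, this gives the first two claims. Also $\Theta Q=0$, so $D=DF$, and $(E-D)\Sigma F=ERF=0$. Hence, for every $X=XF$,
$$\|(E-X)\Sigma^{1/2}\|_F^2=\|(E-D)\Sigma^{1/2}\|_F^2+\|(D-X)\Sigma^{1/2}\|_F^2 .$$
By the Eckart–Young theorem, the minimizers of the last term among matrices of rank at most $r$ are the matrices $PD$, and these are feasible. Finally, $W=WQ$ gives $WD^\top=0$, which proves (2). ∎

In particular, $h_j$ is nondecreasing. Under Assumption 1, the size of $W_T$ controls forgetting in both directions:
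$$\sigma_{\min}(\Lambda)(h_T-1)\le\mathcal F_T\le\|\Lambda\|\,(\|W_T\|_F+\sqrt r)^2 . \tag{3}$$
This holds for every $\lambda\ge0$. The upper bound is immediate. For the lower bound, $W_1=\Delta_1\Sigma_1(\Sigma_1+\lambda I)^{-1}$, so $h_1\le1$. The gradient $\nabla\mathcal L_1(W_1)=-2\lambda W_1$ is orthogonal to all later adapters. Therefore
$$\mathcal L_1(W_T)-\mathcal L_1(W_1)=\|(W_T-W_1)\Sigma_1^{1/2}\|_F^2\ge\sigma_{\min}(\Lambda)\|H_T-H_1\| .$$

Now let $S=\delta\Sigma^{-1}$, and let $Y$ project onto $\operatorname{ran}Q+\operatorname{ran}V$. For a sufficiently large $C$, let $\mathcal E_j(\varepsilon)$ be the event
$$\|QV\|,\quad\|Y(\Sigma-I)Y\|,\quad\|Y(S-I)Y\|,\quad\|Y(S^2-\gamma I)Y\|\ \le\ C\varepsilon .$$
Let $\mathcal E_j^+(\varepsilon)$ also require $\|\Pi U\|\le C\varepsilon$.

**Lemma 4 (A typical step).** *Under Assumptions 1 and 2, let $\varepsilon\le c$ and condition on the past. If $jr\le\varepsilon^2m$, then $\mathcal E_j(\varepsilon)$ fails with probability at most $Ce^{-\varepsilon^2m}$. The same holds for $\mathcal E^+_j(\varepsilon)$ with $d$ in place of $m$. On $\mathcal E_j(\varepsilon)$ we have $\|\Theta\|\le C$, $\Delta\Theta=\Delta+O(\varepsilon)$, and*
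$$YNY=Y-\delta Q+O(\varepsilon),\qquad Y\Theta\Theta^\top Y=Y+(\gamma-2)Q+O(\varepsilon), \tag{4}$$
$$\begin{aligned}G&=UU^\top+(1-\delta)H+O(\varepsilon(1+h)),\\ DD^\top&=UU^\top+(\gamma-1)H+O(\varepsilon(1+h)).\end{aligned} \tag{5}$$

*Proof.* The matrices $\Sigma,S,S^2$ have norms at most $K^2$ and normalized traces $1,1,\gamma$. In particular $\gamma\le\|S\|\tau(S)\le K$. The projector $Y$ is independent of $O_j$ and has rank at most $jr$. Each quadratic form at a fixed unit vector is $2K^2$-Lipschitz in $O_j$, and its mean is the normalized trace. For fixed unit vectors $x,y$, the forms $x^\top Vy$ and $x^\top Uy$ are centered and $1$-Lipschitz. The probability bounds follow from (F1), (F2) and $9^{jr}\le9^{\varepsilon^2m}$, with $d$ in place of $m$ for $\mathcal E_j^+$.

On the event, $\tilde R=(QSQ)^+=Q+O(\varepsilon)$. Substituting this into $N=\Sigma-\delta\tilde R$ and $\Theta=I-\tilde RS$, and using $\tilde R=Q\tilde RQ$, gives the claims on $\Theta$ and (4). Equation (5) then follows from $E=EY$ and
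$$EE^\top=UU^\top+H+O(\varepsilon(1+h)),\qquad EQE^\top=H+O(\varepsilon(1+h)).\qquad∎$$

## Appendix B: Proof of Theorem 1

The proof has three parts. Lemma 5 keeps $h_j$ below $1+\delta/2$ for $cT_\star$ steps. Lemma 6 shows that $h_j$ passes $1+2\delta$ within $CT_\star$ steps. Lemma 7 shows that it grows geometrically from there.

We first bound $\gamma$ away from one. Since $\tau(\Lambda)=1$ and $\Lambda\preceq KI$, at least a fraction $1/(2K)$ of the eigenvalues of $\Lambda$ are at least $1/2$. For $\delta\le1/4$, it follows that
$$\gamma-1=\tau((S-I)^2)\ge\frac{(1-2\delta)^2}{2K}\ge2g_0,\qquad g_0:=\frac1{16K}. \tag{6}$$

### B.1 The Stable Phase

**Lemma 5.** *Part 1 of Theorem 1 holds with probability at least $1-Ce^{-c\delta^4d}$.*

*Proof.* Let $\varepsilon=b\delta^2$ and $T=\lfloor\varepsilon^2d/r\rfloor$, where $b\in(0,1]$ will be chosen below. We may assume $T\ge1$. Call step $j$ *regular* if $h_{j-1}\le1+\delta/2$ and $\mathcal E_j^+(\varepsilon)$ holds.

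*Step 1: a spectral gap.* At a regular step, $H$ is within $C\varepsilon$ of $\bar H=(I-UU^\top)H(I-UU^\top)$. By (5), $G$ is within $C\varepsilon$ of $UU^\top+(1-\delta)\bar H$. The latter matrix has eigenvalue $1$ on $\operatorname{ran}U$, and its other eigenvalues are at most $1-\delta/2$. So for small $\delta$, the top $r$ eigenvalues of $G$ are at least $1-\delta/8$ and the rest are at most $1-3\delta/8$. By (F3) and $\|U^\top W\|\le C\varepsilon$,
$$\|P-UU^\top\|\le C\delta,\qquad\|PW\|\le C\delta .$$
Lemma 4 now gives
$$PD=P\Delta\Theta-PW\Theta=\Delta+O(\delta). \tag{7}$$
Moreover, (5) gives $PDD^\top P\preceq(1+C\delta^2)P$, while
$$PUU^\top P=P-P(I-UU^\top)P\succeq(1-C\delta^2)P .$$
Set $Z_j=PU$ at regular steps and $Z_j=0$ otherwise. Then $\|Z_j\|\le1$, and at a regular step
$$H_j-H_{j-1}\preceq(1+C\delta^2)Z_jZ_j^\top . \tag{8}$$

*Step 2: $Z_j$ is conditionally sub-Gaussian.* Condition on the past and on $\Sigma$. Let $\Omega$ be the set of pairs $(U,V)$ for which the step is regular. The map $(U,V)\mapsto(-U,-V)$ preserves $\Omega$ and $G$, so $Z_j$ is odd. On $\Omega$, the matrix $G=ENE^\top$ is a $C$-Lipschitz function of $(U,V)$. The eigenvalue bounds of Step 1 hold at every point of $\Omega$, so (F3) shows that $Z_j$ is $C/\delta$-Lipschitz there.

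Fix vectors $s,x$. By (F4), extend $\langle s,Z_jx\rangle$ from $\Omega$ to an odd Lipschitz function $f$, which has mean zero. Since $|\langle s,Z_jx\rangle|\le|f|$ everywhere, (F1) gives
$$\mathbb Ee^{\alpha\langle s,Z_jx\rangle}=\mathbb E\cosh(\alpha\langle s,Z_jx\rangle)\le\mathbb E\cosh(\alpha f)\le\exp\Big(\frac{C\alpha^2\|s\|^2\|x\|^2}{\delta^2d}\Big). \tag{9}$$

*Step 3: the $Z_j$ are nearly orthogonal.* Let $Z=[Z_1,\dots,Z_T]$, and let $M$ be $Z^\top Z$ with its diagonal blocks set to zero. Fix a unit vector $x=(x_1,\dots,x_T)\in\mathbb R^{Tr}$ and put
$$s_j=\sum_{i\le j}Z_ix_i,\qquad \xi_j=2\sum_{i\le j}\langle s_{i-1},Z_ix_i\rangle .$$
Then $x^\top Mx=\xi_T$ and $\|s_j\|^2\le1+\xi_j$. Let $\nu$ be the first $j$ with $|\xi_j|>\delta/8$. For $j\le\nu$ we have $\|s_{j-1}\|^2\le2$. Iterating (9) and using $\sum_j\|x_j\|^2=1$ gives
$$\mathbb E\exp(\alpha\xi_{\min(\nu,T)})\le\exp\big(C\alpha^2/(\delta^2d)\big).$$
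By the Chernoff bound, $\mathbb P(\nu\le T)\le2e^{-c\delta^4d}$, with $c$ independent of $b$. The net in (F2) has at most $9^{b^2\delta^4d}$ points. For a small constant $b$, we conclude that $\|M\|\le\delta/4$ with probability at least $1-2e^{-c\delta^4d}$. On this event $\|ZZ^\top\|\le1+\delta/4$.

*Step 4: induction.* All the events $\mathcal E_j^+(\varepsilon)$, $j\le T$, hold except with probability $CTe^{-\varepsilon^2d}\le Ce^{-c\delta^4d}$. If steps $1,\dots,j$ are regular, then (8) gives
$$h_j\le(1+C\delta^2)(1+\delta/4)\le1+\delta/2 .$$
Hence all steps up to $T$ are regular. The remaining claims follow from (7), (3) and $\operatorname{rank}W_j\le jr$. ∎

### B.2 Exhausting the Margin

The gap used above closes as $h$ approaches $1/(1-\delta)$. The next argument therefore avoids eigenvector perturbation bounds.

**Lemma 6.** *There is a constant $L\ge1$ such that the following holds for all sufficiently small $\delta$. Let $t=\lceil L^2T_\star\rceil$. Then $h_{t+1}>1+2\delta$ with probability at least $1-Ce^{-c\delta^4d}$.*

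*Proof.* Put $k=tr$ and $\varepsilon=\sqrt{3k/d}$. Since $T_\star\ge1$,
$$L\delta^2\le\varepsilon\le3L\delta^2,\qquad(t+2)r\le\varepsilon^2d .$$
The constants below do not depend on $L$. We choose $L$ first and then $\delta_0$, so we may assume $\varepsilon\le\delta^{3/2}$.

The events $\mathcal E_j^+(\varepsilon)$, $j\le t+2$, all hold except with probability $Ce^{-k}$. Assume that they hold and that $h_{t+1}\le1+2\delta$. Put $\theta=1+3\delta$. We show that these assumptions force an unlikely event at step $t+1$.

*Step 1: every adapter has almost unit strength.* Fix $j\le t+1$. By (5) and $\|UU^\top+\Pi\|\le1+\|\Pi U\|$, the top $r$ eigenvalues of $G$ lie in $[1-C\varepsilon,1+C\delta]$. Thus
$$\|(G-I)P\|\le C\delta . \tag{10}$$
Suppose $PDD^\top P\succeq\omega P$ with $\omega>0$. Then (2) gives $\omega aa^\top\preceq\theta I-H$ for every unit $a\in\operatorname{ran}P$, and hence
$$a^\top(\theta I-H)^{-1}a\le1/\omega . \tag{11}$$
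By (5) and (6), $DD^\top\succeq g_0G-C\varepsilon I$. So (11) holds with $\omega=g_0/2$.

Let $p=\|\Pi P\|$, attained at a unit $a\in\operatorname{ran}P$. Since $P$ commutes with $G$, (10) gives $\|\Pi(G-I)a\|\le C\delta p$. On the other hand, (5) gives
$$\Pi(G-I)a=((1-\delta)H-I)\Pi a+O(\varepsilon).$$
Therefore $\|(\theta I-H)\Pi a\|\le C(\delta p+\varepsilon)$. Since $\Pi$ commutes with $H$, Cauchy–Schwarz and (11) yield
$$p^4\le\big(a^\top\Pi(\theta I-H)\Pi a\big)\big(a^\top(\theta I-H)^{-1}a\big)\le Cp\,(\delta p+\delta^{3/2}).$$
It follows that $p\le C\sqrt\delta$, and so $\|W^\top P\|^2=\|PHP\|\le C\delta$. Returning to (5) and (10), we find a constant $C_0$ with
$$PUU^\top P\succeq\tfrac12P,\qquad PDD^\top P\succeq(1-C_0\delta)P . \tag{12}$$
In particular, (11) holds with $\omega=1-C_0\delta$.

*Step 2: the last adapter avoids a large subspace.* From now on let $j=t+1$. By (2) and (12), $\operatorname{Tr}H\ge k(1-C_0\delta)$. Also $\operatorname{rank}H\le k$ and $H\preceq\theta I$. By Markov's inequality, at least $k/2$ eigenvalues of $H$ lie in $[\theta-C_1\delta,\theta]$, where $C_1=2(3+C_0)$.

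Let $\Pi'\preceq\Pi$ be the spectral projector of $H$ for this interval. It depends only on the past. For a unit $a\in\operatorname{ran}P$, (11) gives
$$\frac1\theta+\Big(\frac1{C_1\delta}-\frac1\theta\Big)\|\Pi'a\|^2\le\frac1{1-C_0\delta}.$$
Hence
$$\|\Pi'P\|\le C\delta . \tag{13}$$

*Step 3: the coupling to this subspace is small.* Let $X=\Pi'(U-WNV)$. We have the exact expansion
$$G=U(V^\top NV)U^\top-U(WNV)^\top-(WNV)U^\top+WNW^\top .$$
By (4), $V^\top NV=I+O(\varepsilon)$ and $WNV=O(\varepsilon)$. By (4) and Step 1, $WNW^\top P=(1-\delta)HP+O(\varepsilon\sqrt\delta)$. Since $\Pi'U=O(\varepsilon)$, we obtain
$$\Pi'(G-I)P=XU^\top P+((1-\delta)H-I)\Pi'P+O(\varepsilon\sqrt\delta).$$
The left side equals $\Pi'P(G-I)P$, which is $O(\delta^2)$ by (10) and (13). The second term on the right is $O(\delta^2)$ by (13) and the definition of $\Pi'$. Finally, (12) gives $U^\top PU\succeq I_r/2$, so $\|X\|\le\sqrt2\|XU^\top P\|$. Altogether,
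$$\|X\|\le C(\delta^2+\varepsilon\sqrt\delta)\le C\big(1/L+\sqrt\delta\big)\varepsilon<\varepsilon/10 \tag{14}$$
for large $L$ and small $\delta$.

*Step 4: such a small coupling is unlikely.* Drop the assumptions above, and condition only on the past and on $\Sigma_{t+1}$. These determine $W$, $N$ and $\Pi'$, while $U,V$ remain independent and uniform. It suffices to consider outcomes with
$$h\le1+2\delta,\qquad\operatorname{rank}\Pi'\ge k/2,\qquad QNQ\succeq Q/2,$$
since the earlier assumptions imply these conditions. For such outcomes,
$$\|\Pi'WN\|_F^2\ge\|\Pi'W\,QNQ\|_F^2\ge\tfrac14\operatorname{Tr}(\Pi'H)\ge k/16 .$$
Let $f=\|Xe_1\|$. Then
$$\mathbb Ef^2=\frac{\operatorname{rank}\Pi'}n+\frac{\|\Pi'WN\|_F^2}m\ge\frac k{16d}=\frac{\varepsilon^2}{48}.$$
The function $f$ is $C$-Lipschitz in $(U,V)$, so its variance is at most $C/d$ by (F1). As $\varepsilon^2d\ge3L^2$, we get $\mathbb Ef\ge\varepsilon/8$ for large $L$. By (F1) again, (14) has probability at most $e^{-c\varepsilon^2d}$. This proves the lemma. ∎

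### B.3 Geometric Growth

**Lemma 7.** *Let $2\delta\le g\le1/2$ and $\varepsilon\le cg$. If $h\ge1+g$ and $\mathcal E_j^+(\varepsilon)$ holds, then*
$$h_j\ge(\gamma-C\varepsilon-C\varepsilon^2/g^2)\,h .$$

*Proof.* Let $a\in\operatorname{ran}P$ be a unit top eigenvector of $G$, with eigenvalue $\mu$. By (5), $\mu\ge(1-\delta-C\varepsilon)h$. Thus
$$\mu-1\ge\Big(\frac g{1+g}-\delta-C\varepsilon\Big)h\ge\frac{gh}{12}.$$
Also $U^\top G=U^\top+O(\varepsilon h)$, so $(\mu-1)\|U^\top a\|\le C\varepsilon h$ and $\|U^\top a\|\le C\varepsilon/g$. Substituting (5) into $a^\top Ga=\mu$ now gives
$$a^\top Ha\ge(1-C\varepsilon-C\varepsilon^2/g^2)h .$$
By (2) and (5), $h_j\ge a^\top(H+DD^\top)a\ge\gamma\,a^\top Ha-C\varepsilon h$. ∎

We now complete the proof of Theorem 1. Take $t,k,\varepsilon$ as in Lemma 6, with $L$ now fixed. Lemma 7 with $g=2\delta$, together with (6), gives
$$h_{t+2}\ge\gamma-C\delta^2\ge1+g_0 .$$
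For $t+3\le j\le cd/r$, put $\varepsilon_j=\max(\varepsilon,\sqrt{jr/d})$. The events $\mathcal E_j^+(\varepsilon_j)$ all hold except with probability
$$C\sum_je^{-\max(3k,jr)}\le Ce^{-k}.$$
Lemma 7 with $g=g_0$ gives $h_j\ge(\gamma-C\varepsilon_j)h_{j-1}$. Hence, for $3t\le T\le cd/r$,
$$h_T\ge(1+g_0)\big(\gamma-C\sqrt{Tr/d}\big)^{T-3t}.$$
For small $c$, the base is at least $1+g_0$. Finally, $3t\le6L^2T_\star$, and (3) gives $\mathcal F_T\ge(\delta/K)(h_T-1)\ge c\delta h_T$. This proves part 2, and Lemma 5 is part 1. ∎

## Appendix C: Proof of Theorem 2

### C.1 Random Streams

Here constants may depend on $\chi,\lambda,\eta$.

*Removing the penalty.* A feasible update $X$ satisfies $\|X\|_F^2=\|W+X\|_F^2-\|W\|_F^2$. Completing the square turns (1) into the unpenalized problem with
$$\Sigma'=\frac{\Sigma+\lambda I}{1+\lambda},\qquad\Delta'=\Delta\Sigma(\Sigma+\lambda I)^{-1},\qquad\|\Delta'\|\le1 .$$
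In this subsection, $\delta,\gamma,S,\Theta,N,D,G$ refer to $(\Sigma',\Delta')$, so $\gamma=\gamma_\lambda$. The spectrum of $\Sigma'$ satisfies Assumption 2 with $K=\chi$. Moreover,
$$1/\delta-1=\tau\big((S-I)^2S^{-1}\big)\ge(\gamma-1)/\chi ,$$
and $\delta\ge1/\chi$, so $1-\delta\ge2\eta/\chi^2$.

Let $\varepsilon$ be a small constant. Assume $\mathcal E_j(\varepsilon)$ for $\Sigma'$ and all $j\le\varepsilon^2m/r$, which fails with probability at most $Cme^{-\varepsilon^2m}$. We may then use (4) and $\|\Theta\|\le C$, whose proofs do not use the form of the teacher.

*Upper bound.* By (4), $\|D\|_F\le\sqrt{\gamma-1+C\varepsilon}\,\|W\|_F+C\sqrt r$. Hence (2) gives
$$\|W_j\|_F\le\sqrt{\gamma+C\varepsilon}\,\|W\|_F+C\sqrt r .$$
Take $C\varepsilon\le\eta$, iterate, and apply (3).

*Growth from a large state.* If $h\ge1$, then (4) gives
$$G=(1-\delta)H+O(\varepsilon h+\sqrt h),\qquad DD^\top=(\gamma-1)H+O(\varepsilon h+\sqrt h).$$
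A unit top eigenvector $a\in\operatorname{ran}P$ of $G$ therefore has $a^\top Ha\ge h-C(\varepsilon h+\sqrt h)$. By (2),
$$h_j\ge(\gamma-C\varepsilon-C/\sqrt h)\,h .$$
Choose a large constant $h_\star\ge2\chi$ and then a small $\varepsilon$. We get $h_j\ge(\gamma-\eta)h$ whenever $h\ge h_\star$.

*Reaching a large state.* Suppose $h<h_\star$. The proof of Lemma 3 shows that $D\Sigma'F=(\Delta'-W)\Sigma'F$. Since $WF=0$,
$$(1+\lambda)D\Sigma'FV=(\Delta-W)\Sigma FV=U+O(\varepsilon\sqrt{h_\star}).$$
The last equality uses $Y\Sigma Y=Y+O(\varepsilon)$, $FV=YFV$ and $QV=O(\varepsilon)$. For small $\varepsilon$, the $r$th singular value of $D$ is thus at least a constant. Therefore
$$\operatorname{Tr}H_j-\operatorname{Tr}H=\|PD\|_F^2\ge\frac{\operatorname{Tr}(PG)}{\|\Sigma'\|}\ge\frac{r\,\sigma_r(D)^2}\chi\ge cr .$$
Since $\operatorname{Tr}H\le nh$, the level $h_\star$ is reached within $Cn/r$ steps. Consequently $h_T\ge2\chi(\gamma-\eta)^{T-Cn/r}$ in the stated range, and (3) gives $\mathcal F_T\ge h_T/(2\chi)$. This proves part 1.

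### C.2 All Streams

We use a matrix form of the Kantorovich inequality. If $B$ has orthonormal columns, then
$$\|\Sigma B(B^\top\Sigma B)^{-1}\|^2\le\bar\gamma . \tag{15}$$
To see this, scale $\Sigma$ so that its spectrum lies in $[1,\chi]$, and put $M=B^\top\Sigma B$. Then $B^\top\Sigma^2B\preceq(\chi+1)M-\chi I\preceq\bar\gamma M^2$, which is (15).

Let $B_Q,B_F$ be orthonormal bases of $\operatorname{ran}Q$ and $\operatorname{ran}F$. We have
$$(I-\Theta)^\top=\Sigma^{-1}B_Q(B_Q^\top\Sigma^{-1}B_Q)^{-1}B_Q^\top,\qquad\Theta=\Sigma B_F(B_F^\top\Sigma B_F)^{-1}B_F^\top .$$
The first identity is the definition of $\Theta$. The second follows from $\Theta Q=0$ and $\Theta\Sigma F=\Sigma F$. By (15), both $\Theta$ and $I-\Theta$ have norm at most $\sqrt{\bar\gamma}$.

Lemma 3 gives
$$W_j=(I-P)W+PW(I-\Theta)+P\Delta\Theta .$$
The first two terms are orthogonal, so $\|W_j\|_F\le\sqrt{\bar\gamma}\,(\|W\|_F+\sqrt r)$. Iterating proves the bound.

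For sharpness, let a fraction tending to $1/(\chi+1)$ of the eigenvalues of $\Lambda$ be $\chi$ times smaller than the others, which are all equal. Then $\gamma(\Lambda)\to\bar\gamma$. Apply part 1 and (3) with $n,r$ fixed, $m\to\infty$ and $\eta$ arbitrarily small. ∎

## Appendix D: Proof of Proposition 1

*Part 1.* Lemma 3 with $Q=0$ gives $W_j=(I-P)W+P\Delta$. Hence $\|W_j\|_F^2\le\|W\|_F^2+r$.

*Part 2.* Apply Lemma 3 with $E=\Delta$. The matrix $D=\Delta\Theta$ has rank at most $r$, so it is the update. Appendix C.2 gives $\|D\|_F^2\le\bar\gamma r$, and different updates are orthogonal. The second claim is the estimate $\Delta\Theta=\Delta+O(\varepsilon)$ of Lemma 4, which needs only that $Q$ is determined by the past.

*Part 3.* For a given basis $B$, the optimal factor is $A=(\Delta-W)\Psi$, where $\Psi=\Sigma B(B^\top\Sigma B)^{-1}$. Write $\Psi=B+\Psi_\perp$. Then $B^\top\Psi_\perp=0$, so (15) gives $\|\Psi_\perp\|_F^2\le(\bar\gamma-1)r$. The frame $V$ is centered and independent of $(U,W,\Psi)$, and $WB=0$. Thus
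$$\mathbb E\|A\|_F^2\le\bar\gamma r^2/m+\mathbb E\|W\Psi_\perp\|_F^2 .$$

For a frozen basis, condition on the past and on $B$, and conjugate $\Sigma$ by any orthogonal map fixing $B$. This preserves the law of $\Sigma$ and applies the same map to $\Psi_\perp$. Averaging over these maps gives
$$\mathbb E\|W\Psi_\perp\|_F^2\le(\bar\gamma-1)\,q_j\,\mathbb E\|W\|_F^2,\qquad q_j=\frac r{m-r}.$$
For a basis computed from $F\Sigma F$, use instead the orthogonal maps fixing $\operatorname{ran}F$ pointwise. They preserve $B$ and rotate $Q\Psi_\perp$ within a space of dimension $(j-1)r$. The same inequality follows with $q_j=1/(j-1)$.

In both cases, iterating and using $Tr\le m$ gives
$$\mathbb E\|W_T\|_F^2\le\bar\gamma r\,\exp\Big((\bar\gamma-1)\sum_{j=2}^Tq_j\Big).$$
The sum is at most $1$ in the first case and at most $1+\log T$ in the second. ∎
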